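# Almost Every Typed Offset World Is Easy to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

In a typed offset world, each pairing of a terrain type with an action displaces the agent by a Gaussian vector of unknown mean and covariance. In the worst case, learning costs at least order $1/\epsilon^2$ poor episodes and $\sqrt T$ regret. We ask whether these rates are typical, and show that they are not. Fix any measurable terrain map and reward, and perturb the dynamics slightly at random. An agent that plans in its estimated model with an exploration bonus of roughly $1/n$ then has sample complexity $\tilde O(1/(\epsilon\delta))$, which is optimal in both $\epsilon$ and $\delta$. A second agent has expected regret $O(\log^2T\log\log T)$, within a factor $\log\log T$ of the lower bound for a two-armed bandit. All other factors are polynomial, and no gap or margin is assumed. The regret guarantee depends on the types being distinct: if two terrains can be blended, the expected regret can again be $\Omega(\sqrt T)$.

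## 1 INTRODUCTION

Reinforcement learning (RL) in a continuous state space requires some way of transferring experience between states. Brunskill et al. (2008) proposed a simple one. The space is divided into known *types*, such as rock and carpet, and the agent moves according to

$$s'=s+\xi,\qquad \xi\sim\mathcal N(\beta_k,\Sigma_k), \tag{1}$$

where $k$ is the pair formed by the type of $s$ and the chosen action. Their algorithm, CORL, collects on the order of $1/\epsilon^2$ samples of a pair before trusting its estimate. On their robot, four samples were enough.

Some difference between a bound and an experiment is to be expected, but this one suggests a question. *For a given map and task, is $1/\epsilon^2$ the right rate for most values of the offsets and covariances, or only for exceptional ones?* In a finite Markov decision process (MDP), the usual route to faster learning is a gap between the best action and the others. That route is closed here, because Gaussian noise carries the agent arbitrarily close to states where two actions tie. Moreover, for linear systems with quadratic costs, $\sqrt T$ regret is unavoidable even in a small neighborhood of any nondegenerate instance (Simchowitz & Foster, 2020).

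In this paper, we prove that hard typed offset worlds are exceptional. For every episodic task, a small random perturbation of the dynamics reduces the sample complexity to order $1/\epsilon$ and the regret to a polylogarithm. The bounds are polynomial in the dimension, the horizon, and the numbers of types and actions. The type boundaries and the reward need only be measurable.

Finally, we give lower bounds. They show that these rates are nearly optimal, and that the regret bound fails when offsets are linear in general known features. Typed and linear models share the worst-case exponent $1/2$, so the typical case reveals a benefit of types that this exponent hides.

## 2 TWO LEARNERS FOR TYPED OFFSET DYNAMICS

We first describe the model and then state the algorithms.

### 2.1 BACKGROUND

The state space is $\mathbb R^d$. There are finitely many types and actions, forming $K$ type–action pairs. As in the robot experiment of Brunskill et al. (2008), learning proceeds in episodes. An episode starts from a fixed distribution and lasts at most $H$ steps, with a stopping rule that may end it sooner. Its return $R\in[0,1]$ is a function of the trajectory, for example a normalized discounted sum of rewards. The type map, start distribution, stopping rule and return make up the *task*. They are known and measurable, and otherwise arbitrary.

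We choose the unit of length so that

$$\|\beta_k\|_\infty\le\tfrac12,\qquad \sigma^2I\preceq\Sigma_k\preceq\tfrac12I$$

for a known $\sigma>0$. Some entries of $\beta_k$ and $\Sigma_k$ may be known, so the model includes diagonal covariances as well as the full ones of Brunskill et al. (2009). The unknown entries form a vector $\theta_k$ in a known compact convex set $\Theta_k$ on which these bounds hold. We write

$$\theta=(\theta_1,\dots,\theta_K)\in\Theta=\prod_k\Theta_k\subseteq[-\tfrac12,\tfrac12]^m,$$

where $1\le m\le Kd(d+3)/2$. Coordinate $i$ belongs to the pair $k(i)$. Norms of parameter vectors are maximum norms.

A distribution $\nu$ on $\Theta$ is *$\phi$-smooth* if each coordinate, conditioned on the others, has density at most $\phi$. For example, an adversary may choose the task and a cube of side $1/\phi$ inside $\Theta$, after which $\theta$ is drawn uniformly from the cube.

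Policies may be randomized and may depend on the history of the episode. Let $V^\pi(\theta)$ be the expected return of $\pi$. The *usage* $u_k^\pi(\theta)$ is the probability that $\pi$ uses pair $k$ at least once in an episode. Backward induction with fixed tie-breaking gives an optimal policy $\pi_\theta$ that is measurable in $\theta$. The loss of $\pi$ is

$$\Delta^\pi(\theta)=V^{\pi_\theta}(\theta)-V^\pi(\theta).$$

An omitted argument means the true $\theta$, and a star denotes the policy $\pi^*=\pi_\theta$.

### 2.2 ALGORITHMS

Both algorithms record, in each episode, the increment from the first use of each pair. Let $n_k$ be the number of increments recorded for pair $k$. We compute their sample mean and covariance, normalizing by $n_k$, and keep the entries that are unknown. The estimate $\hat\theta_k$ is a nearest point of $\Theta_k$ to the result, and is arbitrary if $n_k=0$.

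For an integer confidence level $\ell\ge0$, set $r_\ell(0)=1$ and

$$r_\ell(n)^2=\min\Big\{1,\frac{c(\ell+b_n)}{n}\Big\},\qquad b_n=1+\ln\big(Kd\log_2(2n)\big),$$

where $c\ge1$ is an absolute constant fixed in Lemma 4.2.

---
**Algorithm 1** Planning with a count bonus

1. **Input:** $\delta$, weight $\lambda$, planning accuracy $\epsilon_{plan}$. Set $\ell=\lceil\log_4(1/\delta)\rceil$.
2. **for** each episode:
3. &emsp;Form the MDP with parameters $\hat\theta$ and an extra reward $\lambda r_\ell(n_k)^2$ for every use of pair $k$.
4. &emsp;Run a policy whose value in this MDP is within $\epsilon_{plan}$ of optimal.
5. &emsp;Update the counts and estimates.
---

Algorithm 1 calls an approximate planner once per episode, on a problem of the kind that CORL solves. A bonus of order $1/n$ was introduced by Kolter and Ng (2009), who also showed that a bonus decaying this quickly cannot be probably approximately correct (PAC) in the worst case.

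Algorithm 1 may fail on a small set of parameters. To control the expected regret, we use a second algorithm that needs no knowledge of $\nu$, $\phi$ or the number of episodes.

---
**Algorithm 2** Visiting a pair with a plausibly optimal policy

1. **for** episodes $t=1,2,\dots$:
2. &emsp;Independently draw a uniform pair $k_t$ and a level $\ell_t\ge0$ with $\Pr(\ell_t=\ell)=2^{-\ell-1}$.
3. &emsp;Let $C_t=\{\theta'\in\Theta:\|\theta'_k-\hat\theta_k\|\le r_{\ell_t}(n_k)\text{ for all }k\}$.
4. &emsp;Choose $\tilde\theta^t\in C_t$ at which $\theta'\mapsto u_{k_t}^{\pi_{\theta'}}(\theta')$ is at least half its supremum over $C_t$.
5. &emsp;Run $\pi_{\tilde\theta^t}$, and update the counts and estimates.
---

The choice in line 4 is made by a universally measurable selector. Random confidence levels have been used in bandits by Vaswani et al. (2020).

## 3 LEARNING COMPLEXITY

Let $\pi_t$ be the policy run in episode $t$, and let $\Delta_t=\Delta^{\pi_t}$. The *sample complexity* is the number of episodes, over an infinite run, with $\Delta_t>\epsilon$. The *regret* is $\mathrm{Reg}(T,\theta)=\mathbb E_\theta\sum_{t\le T}\Delta_t$. We study both when $\theta$ is drawn from a smooth distribution, following the smoothed analysis of Spielman and Teng (2004). Our results concern data, and we make no claim of computational efficiency.

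To our knowledge, the general regret guarantees for continuous-state models of this kind are all of order $\sqrt T$. This includes the bound of Kakade et al. (2020) for feature-linear dynamics with known Gaussian noise. It also includes bounds that average over a prior (Abbasi-Yadkori & Szepesvári, 2015; Moradipari et al., 2023).

Faster rates have been proved under extra conditions on the solution of the MDP. These include an action gap (Simchowitz & Jamieson, 2019; He et al., 2021), a margin (Hu et al., 2021), and stability and curvature conditions (Duan & Wainwright, 2024). We prove that a condition of this general kind holds automatically at almost every $\theta$.

The closest results concern bandits with finitely many arms. There, a smooth prior gives regret of order $\log^2T$ (Lai, 1987; Atsidakou et al., 2023) and simple regret of order $1/T$ (Komiyama et al., 2024). Those arguments integrate over finitely many gaps, whereas we face a continuum of policies.

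The idea of our proof is as follows. The optimal value is a supremum of smooth functions of $\theta$, so it becomes convex when a quadratic is added. A Lipschitz convex function has bounded average curvature. Planning with an error of size $r$ should therefore typically cost $r^2$ rather than $r$.

This alone is not enough, because rarely used pairs are poorly estimated. We need the curvature in $\theta_k$ to be proportional to the usage of $k$, which is also the rate at which data about $k$ arrive. Types provide this. *The usage of a pair does not depend on that pair's own parameters*, so we can sort policies by usage and apply convexity to each class separately. Studying an upper envelope one random coordinate at a time is a standard device in smoothed analysis (Beier & Vöcking, 2006).

Section 4.1 expands a policy's value to second order, and Section 4.2 carries out the convexity argument. Section 4.3 applies it to the episodes of each algorithm, and Section 4.4 gives the main theorems.

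## 4 ANALYSIS

Throughout, $L=6Hd^3\sigma^{-6}$. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors. We have not tried to optimize the polynomials.

### 4.1 MODEL ACCURACY

The usual simulation lemma bounds a change in value to first order. We need to isolate the first-order term, because it largely cancels when two good policies are compared.

**Lemma 4.1** *For every $\pi$ and $\theta$ there is a vector $g^\pi(\theta)\in\mathbb R^m$ with the following properties. For $\theta'\in\Theta$, put $D=\sum_ku_k^\pi(\theta)\|\theta_k'-\theta_k\|^2$. Then:*

*(a) $|V^\pi(\theta')-V^\pi(\theta)-\langle g^\pi(\theta),\theta'-\theta\rangle|\le LD$.*

*(b) $|g_i^\pi(\theta)|\le L\,u^\pi_{k(i)}(\theta)$.*

*(c) $u_k^\pi(\theta')\le2u_k^\pi(\theta)+LD$.*

*(d) $u_k^\pi(\theta)$ does not depend on $\theta_k$.*

*Moreover, $V^\pi$, $u^\pi_k$ and $g^\pi$ are linear under mixing of policies.*

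**Proof** Move $(\beta_k,\Sigma_k)$ along the segment from $\theta_k$ to $\theta_k'$, with direction $(v,W)$, and let $x=\|\theta'_k-\theta_k\|$. Let $f$ be the log-density of an increment $\xi$, viewed as a function on this segment. At a point $(\beta,\Sigma)$ of the segment, write $P=\Sigma^{-1}$ and $y=\xi-\beta$. Then

$$f'=-\tfrac12\operatorname{tr}(PW)+v^\top Py+\tfrac12y^\top PWPy,$$

$$f''=\tfrac12\operatorname{tr}\big((PW)^2\big)-(v+WPy)^\top P(v+WPy).$$

We have $\|v\|_2\le\sqrt d\,x$, $\|W\|_F\le dx$ and $\|P\|_2\le\sigma^{-2}$. When $\xi$ is drawn under $\theta_k$, we also have $\mathbb E\|y\|_2^2\le3d/2$. Hence $\mathbb E|f'|\le Lx/H$ and $\mathbb E|f''|\le Lx^2/H$ along the whole segment.

Let $Z$ be the log-likelihood ratio of a trajectory under $\theta'$ against $\theta$, and let $S$ be the gradient of its log-likelihood at $\theta$. Both are sums over steps. The expected number of uses of pair $k$ is at most $Hu_k^\pi(\theta)$. Applying Taylor's theorem at each step therefore gives

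$$Z=\langle S,\theta'-\theta\rangle+Q,\qquad \mathbb E|Q|\le LD/2,\qquad \mathbb E|S_i|\le Lu^\pi_{k(i)}(\theta).$$

Since $\mathbb ES=0$, the Kullback–Leibler divergence satisfies $\mathrm{KL}=-\mathbb EZ\le LD/2$.

Define $g^\pi(\theta)=\mathbb E[RS]$. This gives (b) and linearity. The expression inside the absolute value in (a) equals

$$\mathbb E[R(e^Z-1-Z)]+\mathbb E[RQ].$$

The variable $e^Z-1-Z$ is nonnegative and has mean $\mathrm{KL}$, which proves (a).

The Hellinger bound $(\sqrt{p'}-\sqrt p)^2\le\mathrm{KL}$ holds for the probabilities $p,p'$ of any event under the two laws. Thus $p'\le2p+2\mathrm{KL}$, which proves (c). Finally, whether $k$ is ever used is decided before any increment is drawn from pair $k$. This proves (d). □

We next check that the confidence sets are valid at all times.

**Lemma 4.2** *There is an absolute constant $c$ such that, for any learner, any $\theta$ and any $\ell$, with probability at least $1-4^{-\ell-1}$ we have $\|\hat\theta_k-\theta_k\|\le r_\ell(n_k)$ for all pairs and episodes.*

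**Proof** We may generate the recorded increments of each pair in advance as an i.i.d. sequence. With $\varepsilon=\xi-\beta_k$, consider the running averages of the entries of $\varepsilon$ and $\varepsilon\varepsilon^\top-\Sigma_k$. There are at most $2Kd^2$ such averages. If those of pair $k$ are at most $x\le1$ in absolute value, its sample mean and covariance have error at most $2x$. Then $\hat\theta_k$ has error at most $4x$.

The summands are centered and have bounded subexponential norm. By the maximal form of Bernstein's inequality, a given average exceeds $x\le1$ in absolute value at some $n\in[2^j,2^{j+1})$ with probability at most $2\exp(-c_02^jx^2)$, for an absolute $c_0>0$. Take

$$x=\tfrac14\sqrt{c(\ell+b_{2^j})/2^{j+1}}.$$

If $x>1/4$, then $r_\ell=1$ on this block and there is nothing to prove. Otherwise, for $c\ge160/c_0$, the probability is at most $2e^{-5(\ell+1)}(Kd(j+1))^{-5}$. A union bound over averages and blocks completes the proof. □

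### 4.2 SENSITIVITY OF NEAR-OPTIMAL POLICIES

The next lemma is the center of the analysis. It says that, for most $\theta$, every nearly optimal policy has nearly the same gradient as $\pi^*$, on a scale set by its usage.

**Lemma 4.3** *Fix a coordinate $i$, its pair $k=k(i)$, and $w>0$. There are measurable functions $\psi_{i,w,\rho}:\Theta\to[0,8L/\rho]$, for $\rho>0$, such that whenever $u_k^*(\theta)\le w$, every policy satisfies*

$$\rho\,|g_i^\pi-g_i^*|\le\Delta^\pi+\psi_{i,w,\rho}(\theta)\,\rho^2\max\{u_k^\pi,w\}. \tag{2}$$

*For every $\phi$-smooth $\nu$ and every $y>0$,*

$$\mathbb E_\nu\,\psi_{i,w,\rho}\le14L\phi,\qquad \nu\Big(\sup_\rho\psi_{i,w,\rho}>y\Big)\le\frac{54L\phi}{y}. \tag{3}$$

**Proof** Fix all coordinates except the $i$-th, which we call $x$. It ranges over an interval in $[-\frac12,\frac12]$. By Lemma 4.1(d), the class $\Pi=\{\pi:u_k^\pi<2w\}$ is the same at every point of this interval. If $\Pi$ is nonempty, define

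$$f_\pi(x)=V^\pi(x)+2Lwx^2,\qquad G(x)=\sup_{\pi\in\Pi}f_\pi(x).$$

For $\pi\in\Pi$, Lemma 4.1(a) gives

$$f_\pi(x')\ge f_\pi(x)+\big(g_i^\pi(x)+4Lwx\big)(x'-x). \tag{4}$$

By Lemma 4.1(b), these slopes lie in $[-4Lw,4Lw]$. Hence $G$ is convex and $4Lw$-Lipschitz. Its second derivative on the open interval is a nonnegative measure $\mu$ of mass at most $8Lw$.

Set $\psi_{i,w,\rho}=0$ where $u_k^*>w$. Elsewhere, set it to $3L/\rho$ if $x$ is within $\rho$ of an endpoint, and otherwise to

$$\frac{G(x+\rho)+G(x-\rho)-2G(x)}{w\rho^2}=\frac1{w\rho^2}\int(\rho-|x'-x|)_+\,\mu(dx'). \tag{5}$$

This is at most $8L/\rho$. It is measurable in $\theta$, because $V^\pi$ and $u_k^\pi$ are continuous and so the supremum defining $G$ is lower semicontinuous.

We first prove, for $u_k^*\le w$ and $\pi\in\Pi$, that

$$\rho|g_i^\pi-g_i^*|-\Delta^\pi\le\psi_{i,w,\rho}\,\rho^2w. \tag{6}$$

Near an endpoint this follows from $|g_i^\pi-g_i^*|\le3Lw$. Away from the endpoints, note that $\pi^*\in\Pi$, so $G(x)=f_{\pi^*}(x)$. For either sign, apply (4) to $\pi$ at $x\pm\rho$ and to $\pi^*$ at $x\mp\rho$. Adding gives

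$$G(x+\rho)+G(x-\rho)-2G(x)\ge-\Delta^\pi\pm\rho(g_i^\pi-g_i^*),$$

which is (6).

If $u_k^\pi\le w$, then (6) is (2). If $u_k^\pi>w$, consider the policy that runs $\pi$ with probability $\alpha=w/u_k^\pi$ and runs $\pi^*$ otherwise. It belongs to $\Pi$, and its loss and gradient difference are $\alpha$ times those of $\pi$. Applying (6) to it and dividing by $\alpha$ gives (2).

The integral of (5) over $x$ is at most $8L$, and the endpoint regions add at most $6L$. For the tail bound, (5) is at most $2/w$ times the Hardy–Littlewood maximal function of $\mu$. That function exceeds $y'$ on a set of length at most $3\mu(\mathbb R)/y'$. So (5) exceeds $y$ for some $\rho$ on a set of length at most $48L/y$, and the endpoint regions add at most $6L/y$. Multiplying by the conditional density bound $\phi$ and averaging over the other coordinates gives (3). □

Call $\theta$ *$(\Psi,\eta)$-stable* if, for all $\pi$, $i$ and $\rho>0$,

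$$\rho|g_i^\pi-g_i^*|\le\Delta^\pi+\Psi\rho^2\big(u^\pi_{k(i)}+u^*_{k(i)}\big)+2L\eta\rho. \tag{7}$$

For $\eta=0$, this says that $|g_i^\pi-g_i^*|^2\le4\Psi(u^\pi_{k(i)}+u^*_{k(i)})\Delta^\pi$.

**Lemma 4.4** *(a) For an integer $J\ge0$, a parameter drawn from a $\phi$-smooth distribution is $(\Psi,2^{-J})$-stable with probability at least $1-\delta$, where $\Psi=108mL\phi(J+1)/\delta$.*

*(b) Lebesgue-almost every $\theta\in\Theta$ is $(\Psi,0)$-stable for some finite $\Psi$.*

**Proof** Let $Y_{i,j}=\sup_\rho\psi_{i,2^{-j},\rho}$. By (3) and a union bound, with probability at least $1-\delta$ we have $Y_{i,j}\le\Psi/2$ for all $i$ and all $0\le j\le J$. Fix $\pi$ and $i$, and let $k=k(i)$. If both $u_k^\pi$ and $u_k^*$ are at most $2^{-J}$, then (7) follows from Lemma 4.1(b). Otherwise, let $w$ be the smallest of $1,\frac12,\dots,2^{-J}$ that is at least $u_k^*$. Then $\max\{u_k^\pi,w\}\le2(u_k^\pi+u_k^*)$, and (2) gives (7).

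For (b), it suffices to take $\nu$ uniform on a cube inside $\Theta$. Almost surely all the $Y_{i,j}$ are finite. Fatou's lemma and (3) give $\nu(\liminf_jY_{i,j}>y)\le54L\phi/y$, so each $\liminf_j Y_{i,j}$ is almost surely finite too. If $u_k^*>0$, apply (2) with the power of two $w\in[u_k^*,2u_k^*)$. If $u_k^*=0$, let $w=2^{-j}\to0$ along a subsequence on which $Y_{i,j}$ is bounded. □

### 4.3 APPROXIMATE REINFORCEMENT LEARNING

Write $u_{k,t}=u_k^{\pi_t}(\theta)$, and let $n_{k,t}$ be the count before episode $t$. We begin with Algorithm 1, and set $\kappa=2+LK$.

**Lemma 4.5** *Suppose that $\theta$ is $(\Psi,\eta)$-stable and that $\lambda\ge\kappa(L+2m^2\Psi)$. In any episode of Algorithm 1 in which $\|\hat\theta_k-\theta_k\|\le r_k:=r_\ell(n_{k,t})$ for all $k$,*

$$\Delta_t\le4\lambda H\kappa\sum_ku_{k,t}r_k^2+4mL\eta+2\epsilon_{plan}.$$

**Proof** For any policy let $I^\pi=\sum_ku_k^\pi(\theta)r_k^2$, and define $\hat I^\pi$ in the same way at $\hat\theta$. Lemma 4.1(c), applied in both directions, gives $I^\pi/\kappa\le\hat I^\pi\le\kappa I^\pi$. The expected bonus of $\pi$ in the estimated MDP lies between $\lambda\hat I^\pi$ and $\lambda H\hat I^\pi$. For $\pi=\pi_t$, the planner therefore guarantees

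$$V^\pi(\hat\theta)+\lambda H\kappa I^\pi\ge V^{\pi^*}(\hat\theta)+\lambda I^*/\kappa-\epsilon_{plan}.$$

Expanding both values with Lemma 4.1(a) gives

$$\Delta_t\le\sum_ir_{k(i)}|g_i^\pi-g_i^*|+(L+\lambda H\kappa)I^\pi+(L-\lambda/\kappa)I^*+\epsilon_{plan}.$$

By (7) with $\rho=2mr_{k(i)}$, the first sum is at most

$$\Delta_t/2+2m^2\Psi(I^\pi+I^*)+2mL\eta.$$

The total coefficient of $I^*$ is now nonpositive, and that of $I^\pi$ is at most $2\lambda H\kappa$. Rearranging gives the claim. □

The bonus thus has to pay only for second-order errors, which is why order $1/n$ suffices.

For Algorithm 2, fix $T\ge2$, and put $J=\lceil\log_2T\rceil$ and $b=b_T$. We round usages and errors to the grids

$$\mathcal W=\{1,\tfrac12,\dots,2^{-J}\},\qquad\mathcal X=\{1,\tfrac12,\dots,2^{-\lceil J/2\rceil}\}.$$

We use the following quantities.

- $w_k$ is the smallest element of $\mathcal W$ that is at least $u_k^*$.
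- $j_{k,t}\in\{0,\dots,J\}$ is the least $j\ge0$ with $2^jw_k\ge u_{k,t}$.
- $\omega_{k,t}=2^{j_{k,t}}w_k/(j_{k,t}+1)$.
- $x_{k,t}$ is the smallest element of $\mathcal X$ that is at least $\|\tilde\theta^t_k-\theta_k\|$.

Finally, define a weight that depends on $\theta$ but not on the run:

$$\Gamma_{k,x}=4L(J+1)+4m\sum_{i:\,k(i)=k}\ \sum_{w\in\mathcal W}\psi_{i,w,2mx}(\theta).$$

**Lemma 4.6** *In every episode of Algorithm 2, $\ \Delta_t\le\sum_k\Gamma_{k,x_{k,t}}\,x_{k,t}^2\,\omega_{k,t}$.*

**Proof** The policy $\pi_t$ is at least as good as $\pi^*$ under $\tilde\theta^t$. Lemma 4.1(a) therefore gives

$$\Delta_t\le\sum_ix_{k(i),t}|g_i^{\pi_t}-g_i^*|+L\sum_k(u_{k,t}+u_k^*)x_{k,t}^2.$$

Fix $i$, and write $k=k(i)$, $x=x_{k,t}$ and $j=j_{k,t}$. Apply (2) with $\rho=2mx$ and each $w\in\{w_k,2w_k,\dots,2^jw_k\}$. In every case $\max\{u_{k,t},w\}\le2^jw_k$. Averaging these $j+1$ inequalities yields

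$$x|g_i^{\pi_t}-g_i^*|\le\frac{\Delta_t}{2m}+2mx^2\omega_{k,t}\sum_{w\in\mathcal W}\psi_{i,w,2mx}.$$

Also $u_{k,t}+u_k^*\le2(J+1)\omega_{k,t}$. Substituting both bounds and rearranging proves the lemma. □

It remains to show that the algorithm does not stay long at any one error scale.

**Lemma 4.7** *For every $\theta$, $k$ and $x\in\mathcal X$, Algorithm 2 satisfies*

$$\mathbb E_\theta\sum_{t\le T}\mathbf 1\{x_{k,t}=x\}\,\omega_{k,t}=O\big(Kb\,(x^{-2}+LKJ)\big).$$

**Proof** Let $z_t$ be the least confidence level whose set contains $\theta$ at episode $t$. It is determined before $(k_t,\ell_t)$ is drawn. By Lemma 4.2, the probability that $z_t=z$ for some $t$ is at most $4^{-z}$. Pair $k$ is used with conditional probability $u_{k,t}$, and each episode that uses it increases its count by one. Hence, for every pair and every function $h\ge0$,

$$\mathbb E\sum_{t\le T}\mathbf 1\{z_t=z\}\,u_{k,t}\,h(n_{k,t})\le4^{-z}\sum_{n<T}h(n). \tag{8}$$

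Put $M=16c/x^2$. If $x_{k,t}=x$, then

$$n_{k,t}\le M(\ell_t+z_t+b). \tag{9}$$

For the smallest $x\in\mathcal X$, this holds because $M\ge T$. For the others, it follows from $x/2<r_{\ell_t}(n_{k,t})+r_{z_t}(n_{k,t})$.

We next show that the count of $k$ keeps pace with its optimal usage. For $N\ge1$, let

$$B(z,N)=\mathbb E\sum_{t\le T}\mathbf 1\{z_t=z,\ n_{k,t}\le N\}.$$

In an episode with $z_t=z$, the algorithm draws $(k_t,\ell_t)=(k,z)$ with probability $2^{-z-1}/K$. In that case $\theta\in C_t$, so line 4 and Lemma 4.1(c) give

$$u_k^*\le2u_k^{\pi_t}(\tilde\theta^t)\le4u_{k,t}+8L\sum_{k'}u_{k',t}\,r_z(n_{k',t})^2.$$

Sum over those of these episodes that have $n_{k,t}\le N$, and apply (8):

$$\frac{2^{-z-1}}K\,u_k^*\,B(z,N)\le4^{-z}\Big(4(N+1)+8LK\sum_{n<T}r_z(n)^2\Big).$$

The last sum is $O((z+b)J)$. We also have $w_k\le2u_k^*+2^{-J}$ and $2^{-J}B(z,N)\le4^{-z}$. Therefore

$$w_kB(z,N)=O\big(2^{-z}K\,(N+LK(z+b)J)\big). \tag{10}$$

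Now divide the episodes with $x_{k,t}=x$ into two groups.

In the first group $\ell_t\ge2j_{k,t}$, so $\omega_{k,t}\le2^{\ell_t/2}w_k$. By (9), (10) and the independence of $\ell_t$ from the past, this group contributes at most

$$\sum_{\ell,z\ge0}2^{-\ell-1}\,2^{\ell/2}\,w_kB\big(z,M(\ell+z+b)\big)=O\big(Kb(M+LKJ)\big).$$

In the second group $\ell_t<2j_{k,t}$. Then $j_{k,t}\ge1$, so $2^{j_{k,t}}w_k<2u_{k,t}$. By (9), $\omega_{k,t}\le2u_{k,t}h_{z_t}(n_{k,t})$, where

$$h_z(n)=\max\Big\{\frac1{j+1}:1\le j\le J,\ n\le M(2j+z+b)\Big\}$$

and an empty maximum is zero. Since $\ln J\le b$,

$$\sum_nh_z(n)\le1+M(2+z+b)+\sum_{j=2}^J\frac{2M+1}{j+1}=O(M(z+b)).$$

Applying (8) and summing over $z$, this group contributes $O(Mb)$. □

### 4.4 APPROXIMATELY OPTIMAL REINFORCEMENT LEARNING

**Theorem 4.8** *Fix any task, and let $\epsilon,\delta\in(0,1)$.*

*(a) Let $\theta$ be drawn from a $\phi$-smooth distribution. Take $\Psi$ from Lemma 4.4(a) with $J=\lceil\log_2(16mL/\epsilon)\rceil$. Run Algorithm 1 with $\lambda=\kappa(L+2m^2\Psi)$ and $\epsilon_{plan}\le\epsilon/8$. With probability at least $1-3\delta$ over $\theta$ and the run, the number of episodes with $\Delta_t>\epsilon$ is*

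$$\tilde O\Big(\frac{H(KLm)^3\,\phi}{\epsilon\,\delta}\Big).$$

*(b) Run Algorithm 1 with exact planning and weight $\lambda_t$ in episode $t$, where $\lambda_t>0$ increases to infinity arbitrarily slowly. For almost every $\theta$ there is a finite $t_0(\theta)$ such that, with probability at least $1-2\delta$, for all $T\ge2$,*

$$\sum_{t\le T}\Delta_t\le t_0(\theta)+O\big(\lambda_THK^2L\,(b_T+\ln(1/\delta))\log T\big).$$

**Proof** Fix $h:\mathbb N\to[0,1]$. Let $U_t\in[0,1]$ be $1/K$ times the sum of $h(n_{k,t})$ over the pairs used in episode $t$. Let $\bar U_t$ be its conditional mean given the past and $\pi_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_{t\le T}(\bar U_t/2-U_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$, for all $T$,

$$\sum_{t\le T}\sum_ku_{k,t}h(n_{k,t})\le2K\sum_{n<T}h(n)+2K\ln(1/\delta). \tag{11}$$

For (a), put $\iota=\epsilon/(8\lambda H\kappa)$ and

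$$h(n)=r_\ell(n)^2\,\mathbf 1\{r_\ell(n)^2>\iota/(2K)\}.$$

With probability at least $1-3\delta$, the conclusions of Lemmas 4.2 and 4.4(a) hold together with (11). By Lemma 4.5, an episode with $\Delta_t>\epsilon$ then has $\sum_ku_{k,t}r_\ell(n_{k,t})^2>\iota$. It therefore contributes more than $\iota/2$ to the left side of (11). The function $h$ vanishes beyond some $N=\tilde O(K/\iota)$, so $\sum_nh(n)=O((\ell+b_N)\log N)$. Hence there are $\tilde O(K/\iota)$ such episodes, which is the stated bound.

For (b), Lemma 4.4(b) shows that almost every $\theta$ is $(\Psi,0)$-stable for a finite $\Psi$. Let $t_0(\theta)$ be the first episode with $\lambda_t\ge\kappa(L+2m^2\Psi)$. Earlier episodes lose at most one each. For the rest, combine Lemmas 4.2 and 4.5 with (11) for $h=r_\ell^2$. □

**Theorem 4.9** *For every task, every $\phi$-smooth $\nu$ and every $T\ge2$, Algorithm 2 satisfies*

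$$\mathbb E_{\theta\sim\nu}\,\mathrm{Reg}(T,\theta)=O\big(K^2L^2(K+m^2\phi)\;b_T\log^2T\big),$$

*where $b_T=1+\ln(Kd\log_2(2T))$. For every individual $\theta$, it also satisfies $\mathrm{Reg}(T,\theta)=\tilde O\big(K^2L^2(K+m)\sqrt T\big)$.*

**Proof** Lemmas 4.6 and 4.7 give

$$\mathrm{Reg}(T,\theta)=O\Big(Kb\sum_{x\in\mathcal X}(1+LKJx^2)\sum_k\Gamma_{k,x}\Big).$$

By (3), $\mathbb E_\nu\sum_k\Gamma_{k,x}\le(J+1)(4LK+56m^2L\phi)$. Since $\sum_x(1+LKJx^2)=O(LKJ)$, the first claim follows.

For the second, the bound $\psi_{i,w,\rho}\le8L/\rho$ gives $\sum_k\Gamma_{k,x}\le4L(J+1)(K+4m/x)$. Now use $\sum_x1/x=O(\sqrt T)$ and $\sum_xx\le2$. □

## 5 LOWER BOUNDS

We now show that these rates are nearly optimal, and that distinct types are needed for the regret bound. We use the inequality of Bretagnolle and Huber (1979): for any event $E$,

$$P(E)+P'(E^c)\ge\tfrac12\exp(-\mathrm{KL}(P\|P')). \tag{12}$$

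We write $\Phi$ for the standard normal distribution function.

### 5.1 A ONE-STEP WORLD

Take $d=H=1$, one type and two actions. The action *park* has known dynamics and return $1/2$. The action *drive* has known variance $1/4$ and an unknown offset $\theta$, uniform on $[-\frac12,\frac12]$. Its return is $\mathbf 1\{s'>0\}$.

Divide $[-\frac12,\frac12]$ into $M$ equal cells with midpoints $p_1,\dots,p_M$, and start uniformly on $\{-p_1,\dots,-p_M\}$. Taking the wrong action at $s\in[-\frac12,\frac12]$ loses

$$|\Phi(2(s+\theta))-\tfrac12|\ge\tfrac25|s+\theta|.$$

Part (b) below is a Gaussian instance of the lower bound of Lai (1987). We include its proof for completeness.

**Proposition 5.1** *(a) For $0<\epsilon\le\delta\le1/200$, there is an $M$ such that every learner, with probability greater than $\delta$, has $\Omega(1/(\epsilon\delta))$ episodes with $\Delta_t>\epsilon$.*

*(b) For $M=1$, every learner has $\mathbb E\,\mathrm{Reg}(T,\theta)=\Omega(\log^2T)$.*

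**Proof** (a) Let $M=\lceil\sqrt{2\delta/\epsilon}\,\rceil$, $r=12M\epsilon$ and $N=\lceil1/(8r^2)\rceil$. Then $M^2\le8\delta/\epsilon$ and $r\le1/(2M)\le1/4$.

For $y\in[r/2,r]$, compare the offsets $p_j\pm y$. They require opposite actions at $-p_j$, so the two losses of any policy sum to at least $2y/(5M)>2\epsilon$. The divergence between the two runs over $N$ episodes is at most $8y^2N\le3/2$. Apply (12) to the event that at least half of the first $N$ policies lose more than $\epsilon$ under $p_j+y$. It shows that the probabilities of having at least $N/2$ poor episodes, under the two offsets, sum to more than $1/10$.

Integrating over $y$ and summing over $j$, the overall probability exceeds $Mr/20\ge\delta$. Finally, $N/2\ge1/(16r^2)=\Omega(1/(\epsilon\delta))$.

(b) Fix $y\in[T^{-1/4},1/2]$, and let $\bar n$ be the expected number of drives under offset $-y$. If $8y^2\bar n\ge\frac14\ln T$, the regret at $-y$ is $\Omega(\ln T/y)$. Otherwise, apply (12) to the event of driving at least $T/2$ times. The regrets at $\pm y$ then sum to at least $yT^{3/4}/10\ge T^{1/4}/(10y)$. In both cases their sum is $\Omega(\ln T/y)$, and integrating over $y$ proves the claim. □

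This world also shows why we fix the start distribution. Suppose an adversary starts episode $t$ at $-\bar\theta_t$, where $\bar\theta_t$ is the posterior mean. Either action then has expected loss at least $\frac15\mathbb E|\theta-\bar\theta_t|$. This is $\Omega(t^{-1/2})$ by the usual lower bound for estimating a Gaussian mean. Adaptive starts therefore restore $\sqrt T$ regret.

### 5.2 BLENDED TERRAIN

Brunskill et al. (2008) presented types as an alternative to the linear models of Abbeel and Ng (2005) and Strehl and Littman (2008). A small step toward those models is to allow *blended* terrain. There are two types, and the ground at $s$ contains a known fraction $x(s)\in[0,1]$ of the second. Each action's offset is the corresponding weighted average of its offsets on the two pure types. Typed offsets are the case $x(s)\in\{0,1\}$.

**Theorem 5.2** *For every sufficiently large $T$ there is a blended world with two unknown numbers, drawn uniformly from $[-\frac12,\frac12]^2$, in which every learner has expected regret $\Omega(\sqrt T)$. Its dimension, horizon, number of actions and $1/\sigma$ are all $O(\log T)$.*

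For a typed world of this size, Theorem 4.9 gives regret polylogarithmic in $T$. The proof embeds the uninformative-action obstruction from dynamic pricing (Broder & Rusmevichientong, 2012; Keskin & Zeevi, 2014).

**Proof** Let $n=\lceil\log_2T\rceil$ and $H=n+1$. The state is $(s_0,\dots,s_n)$, episodes start at the origin, and

$$x(s)=\sum_{j=1}^n2^{-j}\,\mathbf 1\{s_j>1/4\}.$$

There are $n$ steering actions. On both types, the $j$-th has known offset $e_j/2$ and covariance $(8n)^{-2}I$. By using each at most once, the agent can reach any chosen multiple of $2^{-n}$ in $[0,1)$ as its value of $x$. The failure probability is at most $ne^{-2n}\le1/T$.

One further action, *drive*, ends the episode. It has covariance $I/4$ and offset $((1-x)\theta_1+x\theta_2)e_0$. The return is one if its increment satisfies $\xi_0>x^2/8$, where $x$ is the blend at which it is taken. Otherwise, or if the agent never drives, the return is zero.

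Write $\theta_1=\alpha$ and $\theta_2=\alpha+y/4$, and consider $|\alpha|\le1/4$ and $y\in[0,1]$. Driving at blend $x$ has expected return

$$\Phi\big(2\alpha+y^2/4-(x-y)^2/4\big).$$

The optimal value is thus at least $\Phi(2\alpha+y^2/4)-2/T$. Let $q_t(y)=(x_t-y)^2$ if the agent drives at blend $x_t$ in episode $t$, and let $q_t(y)=1$ if it does not drive. Put $F(\alpha,y)=\mathbb E_{\alpha,y}\sum_{t\le T}q_t(y)$. Since $\Phi'\ge0.3$ on $[-\frac34,\frac34]$ and $\Phi(-\frac12)\ge0.3$,

$$\mathrm{Reg}(T,\theta)\ge F(\alpha,y)/14-2. \tag{13}$$

Let $\eta=T^{-1/4}\le1/2$. For $|\alpha|\le1/8$ and $y\in[0,\frac12]$, define

$$(\alpha',y')=(\alpha-\eta y/4,\ y+\eta).$$

The two offsets at blend $x$ differ by $\eta(x-y)/4$, so the divergence between the runs is at most $\eta^2F(\alpha,y)/8$. In every episode, at least one of $q_t(y)$ and $q_t(y')$ is at least $\eta^2/4$. If $F(\alpha,y)\le\sqrt T$, apply (12) to the event that $q_t(y)\ge\eta^2/4$ in at least half of the episodes. This gives

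$$F(\alpha,y)+F(\alpha',y')\ge\frac{T\eta^2}8\cdot\frac{e^{-1/8}}2\ge\frac{\sqrt T}{20}.$$

The same bound is immediate if $F(\alpha,y)>\sqrt T$.

The map $(\alpha,y)\mapsto(\alpha',y')$ preserves area, and its image lies in the region where (13) holds. Its domain has constant prior probability, and regret is nonnegative everywhere. Integrating completes the proof. □

## 6 CONCLUSION

We have shown that, for every episodic task, the typed offset worlds that are slow to learn are exceptional. Under a smooth perturbation, the optimal sample complexity is of order $1/(\epsilon\delta)$ up to logarithms, for $\epsilon\le\delta\le1/200$. An approximate planner with a simple count bonus attains it. The optimal expected regret lies between orders $\log^2T$ and $\log^2T\log\log T$. These rates arise because the sensitivity of the optimal value to a pair is matched by the rate at which the pair is observed. Blending two terrains breaks this match and can restore $\sqrt T$ regret.

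Our results use resets to a fixed start distribution, and do not improve guarantees for a single unbroken trajectory. We also leave open the factor $\log\log T$ and the best polynomial dependence on the dimension and horizon.

## References

Abbasi-Yadkori, Y., & Szepesvári, C. (2015). Bayesian optimal control of smoothly parameterized systems. *UAI*.

Abbeel, P., & Ng, A. Y. (2005). Exploration and apprenticeship learning in reinforcement learning. *ICML*.

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., & Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.

Beier, R., & Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35.

Bretagnolle, J., & Huber, C. (1979). Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47.

Broder, J., & Rusmevichientong, P. (2012). Dynamic pricing under a general parametric choice model. *Operations Research*, 60.

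Brunskill, E., Leffler, B. R., Li, L., Littman, M. L., & Roy, N. (2008). CORL: A continuous-state offset-dynamics reinforcement learner. *UAI*. arXiv:1206.3231.

Brunskill, E., Leffler, B. R., Li, L., Littman, M. L., & Roy, N. (2009). Provably efficient learning with typed parametric models. *JMLR*, 10.

Duan, Y., & Wainwright, M. J. (2024). Taming "data-hungry" reinforcement learning? Stability in continuous state-action spaces. arXiv:2401.05233.

He, J., Zhou, D., & Gu, Q. (2021). Logarithmic regret for reinforcement learning with linear function approximation. *ICML*.

Hu, Y., Kallus, N., & Uehara, M. (2021). Fast rates for the regret of offline reinforcement learning. *COLT*.

Kakade, S., Krishnamurthy, A., Lowrey, K., Ohnishi, M., & Sun, W. (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.

Keskin, N. B., & Zeevi, A. (2014). Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 62.

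Kolter, J. Z., & Ng, A. Y. (2009). Near-Bayesian exploration in polynomial time. *ICML*.

Komiyama, J., Ariu, K., Kato, M., & Qin, C. (2024). Rate-optimal Bayesian simple regret in best arm identification. *Mathematics of Operations Research*, 49.

Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 15.

Moradipari, A., Pedramfar, M., Shokrian Zini, M., & Aggarwal, V. (2023). Improved Bayesian regret bounds for Thompson sampling in reinforcement learning. *NeurIPS*.

Simchowitz, M., & Foster, D. J. (2020). Naive exploration is optimal for online LQR. *ICML*.

Simchowitz, M., & Jamieson, K. (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*.

Spielman, D. A., & Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51.

Strehl, A. L., & Littman, M. L. (2008). Online linear regression and its application to model-based reinforcement learning. *NIPS 20*.

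Vaswani, S., Mehrabian, A., Durand, A., & Kveton, B. (2020). Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*.
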